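\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sn}{\mathbb{S}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lcs}{\operatorname{LCS}}
\newcommand{\mar}{\operatorname{mar}}
\newcommand{\mmd}{\operatorname{MMD}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf On the dimension and margin of embeddings\\
that detect common subsequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The length of the longest common subsequence (LCS) is a basic
alignment score for rankings and sequences, whereas kernel machines and
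vector retrieval systems work with inner products. We ask how costly an
inner product must be if its only task is to tell pairs of rankings of
$n$ items with LCS at most $g$ from pairs with LCS at least $\ell$. We
prove that the best possible margin is $(\ell/n)^{\Theta(g)}$ whenever
$g\ge7$ and $n/\ell$ exceeds a fixed power of $g\log n$. The classical
subsequence kernel is therefore optimal among all kernels, up to the
constant in the exponent. We also prove that, with no condition on
margin or precision, the least possible dimension is $g^{\Theta(g)}$
when $g\ge\log^2n$ and $n/\ell$ is a sufficiently large fixed power of
$g$. In particular, separating LCS at most $n^{\epsilon}$ from LCS at
least $n^{1-\epsilon}$ takes $\exp(n^{\Theta(\epsilon)})$ dimensions,
even if the two rankings are encoded by different maps.
\end{abstract}

\section{Introduction}

Ordered data are often compared by alignment. Two gene orders, two
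preference lists or two event logs are considered related if many of
their items occur in the same relative order. For two rankings of the
same $n$ items, the largest such number of items is the length of their
longest common subsequence, and it can be computed in $O(n\log n)$ time.
Many learning and search methods cannot use this score directly. They
first map each object to a vector, and from then on see only inner
products.

Consider, for instance, a retrieval system that stores one vector for
each ranking in a database. It encodes a query ranking by a second
vector and returns the entries with the highest scores. Let us ask very
little of this system. An entry that agrees with the query on the order
of $n^{0.99}$ items should score above an entry that agrees with it on
no more than $n^{0.01}$ items. All other comparisons, and the values of
the scores themselves, are left free. How many coordinates do the
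vectors need? If we allow infinitely many by using a kernel, what margin
can we obtain?

One solution is to use a coordinate for every subsequence of a suitable
length. This looks wasteful, since it produces exponentially many
features for a very coarse version of an easy computation. We show that
the exponential cost is unavoidable. Table~\ref{tab:results} gives the
resulting orders of growth.

\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|c|}\hline
LCS at most & LCS at least & Quantity & Optimal value\\\hline\hline
$g\ge7$ & $\ell\le n/(g\log n)^{C}$ & inverse margin
  & $(n/\ell)^{\Theta(g)}$\\\hline
$g\ge\log^2n$ & $n/g^{12}$ & dimension & $g^{\Theta(g)}$\\\hline
$n^{\epsilon}$ & $n^{1-\epsilon}$ & both
  & $\exp(n^{\Theta(\epsilon)})$\\\hline
\end{tabular}
\caption{The cost of separating short from long common subsequences.
In each row the second threshold is assumed to exceed the first.}
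\label{tab:results}
\end{table}

\subsection{Inner products and alignment scores}

Alignment scores do not readily give kernels. Cortes, Haffner and
Mohri~\cite{CHM} showed that edit distance is not negative definite. A
standard substitute is to count common subsequences of a fixed length,
as in the string kernel of Lodhi et al.~\cite{Lodhi}. On rankings,
length two gives the Kendall kernel of Jiao and Vert~\cite{JV15} up to
an affine map, and greater lengths give their higher-order
kernels~\cite{JV18}.

The work closest to ours concerns multiplicative approximation of the
Ulam similarity $\lcs/n$. Chierichetti, Giacchini, Kumar and
Tani~\cite{CGKT} proved that its best approximation by the collision
probability of a random hash has distortion between $\Omega(n^{0.12})$
and $O(n/\sqrt{\log n})$. A recent preprint~\cite{Hash} pursues that
problem further, and its analysis also involves a degree bound. We claim
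no result on distortion. Distortion constrains the values of a score,
and the optimal distortion is at most $n$. Our problem constrains only
signs, so a lower bound must also exclude scores whose distortion is
arbitrarily large.

The Ulam distance $n-\lcs$ embeds into $\ell_1$ with distortion
$O(\log n)$~\cite{CK}, which is nearly optimal~\cite{AK}. This does not
decide our question, because an LCS of $n^{0.01}$ and one of $n^{0.99}$
both give distance $(1-o(1))n$. For approximating the LCS of
permutations, there are streaming lower bounds based on set
disjointness~\cite{LVZ} and conditional time lower bounds for closest
pairs~\cite{ARW}. Disjointness itself has polynomial dimension and
inverse margin, so a reduction from it cannot give the bounds in
Table~\ref{tab:results}.

In learning theory, the limits of embeddings into halfspaces were
studied by Ben-David, Eiron and Simon~\cite{BES}. Explicit exponential
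lower bounds on dimension, or sign-rank, are due to
Forster~\cite{Forster} and, for constant-depth circuits, to Razborov and
Sherstov~\cite{RS}. Weller et al.~\cite{Weller} relate sign-rank to
vector retrieval. Balcan, Blum and Srebro~\cite{BBS} construct
similarity functions that are more useful for learning than any kernel.
Our results exhibit such a separation for a standard similarity. We know
of no earlier superpolynomial lower bound on dimension or inverse margin
for LCS with thresholds as far apart as those in our example.

\subsection{Contributions}

Section~\ref{sec:overview} defines the two quantities that we study. In
Section~\ref{sec:features}, Proposition~\ref{prop:upper} records what
subsequence features achieve. It is elementary and serves as the
benchmark for the lower bounds.

Section~\ref{sec:margin} treats arbitrary kernels.
Theorem~\ref{thm:margin} matches the margin of the subsequence kernel up
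to a constant factor in the exponent, for all $g$ from a constant to a
small power of $n$. Corollary~\ref{cor:kernel} gives the consequences
for classification and for kernel mean embeddings.

Section~\ref{sec:dimension} removes all conditions on norms.
Theorem~\ref{thm:dimension} bounds the dimension of any separating
embedding. Its proof needs a way of transferring Forster's bound from
independent pairs of inputs to strongly dependent ones, which we obtain
by interpolation. All proofs are in the appendices.

\section{An overview of embeddings for rankings}
\label{sec:overview}

We write $\log$ for the logarithm to base two.

\paragraph{Rankings and common subsequences.} Let $\Sn$ be the set of
rankings of the items $1,\dots,n$. For $\sigma,\pi\in\Sn$, let
$\lcs(\sigma,\pi)$ be the largest size of a set of items that $\sigma$
and $\pi$ order identically. Given integers $1\le g<\ell\le n$, we call
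the pair \emph{dissimilar} if $\lcs(\sigma,\pi)\le g$ and
\emph{similar} if $\lcs(\sigma,\pi)\ge\ell$.

\paragraph{Separators.} A \emph{separator} is a pair of maps $u,v$ from
$\Sn$ to a real Hilbert space such that $\ip{u(\sigma)}{v(\pi)}$ is
positive on every similar pair and negative on every dissimilar pair.
The maps need not be equal or efficiently computable. A threshold that
depends on the query $\pi$ can be absorbed into one more coordinate.
Thresholding a Euclidean distance instead of an inner product costs at
most two more coordinates.

\paragraph{Dimension and margin.} Let $\dim(n,g,\ell)$ be the least
dimension of a separator. If $u$ and $v$ take values in the unit ball,
their \emph{margin} is the minimum of $|\ip{u(\sigma)}{v(\pi)}|$ over
all similar and dissimilar pairs. Let $\mar(n,g,\ell)$ be the supremum
of the margins of such separators, in any dimension. Decreasing $g$
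removes constraints, so a lower bound on dimension or inverse margin for
one value of $g$ also holds for larger values.

\paragraph{Kernels.} A kernel has the form
$k(\sigma,\pi)=\ip{\Phi(\sigma)}{\Phi(\pi)}$ for a feature map $\Phi$.
We denote the norm of its reproducing kernel Hilbert space by
$\|\cdot\|_k$. The maximum mean discrepancy between distributions
$\mu_+$ and $\mu_-$ on $\Sn$ is
\[
\mmd_k(\mu_+,\mu_-)=\|\EE_{\mu_+}\Phi-\EE_{\mu_-}\Phi\|
=\sup_{\|f\|_k\le1}\big(\EE_{\mu_+}f-\EE_{\mu_-}f\big).
\]

\section{Feature maps built from subsequences}
\label{sec:features}

The normalized subsequence kernel of order $g+1$ is the fraction of
$(g+1)$-element sets of items that two rankings order identically. It
vanishes exactly on the dissimilar pairs. When $\ell$ is large, most of
its features can be discarded without losing separation.

\begin{proposition}
\label{prop:upper}
For all $1\le g<\ell\le n$,
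\[
\mar(n,g,\ell)\ge\frac14\Big(\frac{\ell}{en}\Big)^{g+1}
\qquad\text{and}\qquad
\dim(n,g,\ell)\le1+n\Big(\frac{2gn}{\ell}\Big)^{g}.
\]
\end{proposition}

In both bounds the lower threshold $g$ sets the exponent, and raising
$\ell$ improves only the base. The next two sections show that this
behavior is not peculiar to subsequence features.

\section{The margin of an arbitrary kernel}
\label{sec:margin}

\begin{theorem}
\label{thm:margin}
There is an absolute constant $C$ such that, whenever
$7\le g<\ell\le n/(g\log n)^C$,
\[
\mar(n,g,\ell)\le(\ell/n)^{g/20}.
\]
\end{theorem}

Together with Proposition~\ref{prop:upper}, this gives
$\mar(n,g,\ell)=(\ell/n)^{\Theta(g)}$ throughout the stated range. The
following corollary translates the bound into statistical terms.

\begin{corollary}
\label{cor:kernel}
Let $n,g,\ell$ be as in Theorem~\ref{thm:margin}, and let $k$ be any
kernel on $\Sn$ with $k(\sigma,\sigma)\le1$ for all $\sigma$. There are
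a ranking $\pi$, a distribution $\mu_+$ on rankings similar to $\pi$,
and a distribution $\mu_-$ on rankings dissimilar to $\pi$, with the
following properties.
\begin{enumerate}
\item[(a)] $\mmd_k(\mu_+,\mu_-)\le4(\ell/n)^{g/20}$.
\item[(b)] In the balanced classification problem with class
distributions $\mu_+$ and $\mu_-$, every predictor $f+b$ with $b\in\RR$
has expected hinge loss at least $1-2\|f\|_k(\ell/n)^{g/20}$.
\end{enumerate}
\end{corollary}

By contrast, thresholding the single feature $\lcs(\cdot,\pi)$
classifies these data without error. If $k$ is invariant under
relabeling of the items, then by symmetry every ranking $\pi$ admits
such a pair of distributions.

The idea of the proof is as follows. We generate two rankings by drawing
$n$ cells from a doubly stochastic matrix and sorting them by row and by
column. The expected score is then close to a low-degree polynomial in
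the matrix. A matrix supported on few antidiagonals produces only
dissimilar pairs. We construct a long random increasing set of cells
whose average effect on any such polynomial is controlled by the effect
of a few antidiagonals. Adding a small mass on this set produces similar
pairs. For a suitable starting matrix, it fails to change the sign of
the polynomial.

\section{The dimension of an arbitrary embedding}
\label{sec:dimension}

A small margin does not in general force a large dimension. Comparing
two $m$-bit integers, for example, can be done in two dimensions,
although its margin tends to zero with $m$. Our second theorem rules out
low-dimensional separators for common subsequences at any numerical
precision.

\begin{theorem}
\label{thm:dimension}
There is an absolute constant $C$ such that, whenever
$C\log n\le g<\ell\le n/g^{12}$,
\[
\dim(n,g,\ell)\ge\Big(\frac{g}{\log n}\Big)^{g/250}.
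\]
\end{theorem}

\begin{corollary}
\label{cor:tight}
The following hold for all sufficiently large $n$.
\begin{enumerate}
\item[(a)] Fix $a\ge12$. If $g\ge\log^2n$ and
$\ell=\lfloor n/g^a\rfloor>g$, then $\dim(n,g,\ell)=g^{\Theta(g)}$, with
constants depending only on $a$.
\item[(b)] Fix $0<\epsilon<1/2$, and put $g=\lfloor n^\epsilon\rfloor$
and $\ell=\lceil n^{1-\epsilon}\rceil$. Then both $\dim(n,g,\ell)$ and
$1/\mar(n,g,\ell)$ lie between $\exp(n^{c\epsilon})$ and
$\exp(n^{2\epsilon})$, where $c>0$ is an absolute constant.
\end{enumerate}
\end{corollary}

Part (b) answers the question in the introduction. The bounds also
locate the point at which polynomial dimension ceases to suffice. For
$\ell=\lfloor n/\log^{24}n\rfloor$, Proposition~\ref{prop:upper} gives
polynomial dimension when $g=O(\log n/\log\log n)$.
Theorem~\ref{thm:dimension}, applied with
$\min\{g,\lfloor\log^2n\rfloor\}$ in place of $g$, gives superpolynomial
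dimension as soon as $g/\log n\to\infty$.

The proof starts from Forster's theorem, which normalizes a
$d$-dimensional separator so that its mean squared score on
\emph{independent} inputs is $1/d$. The pairs in our construction are
far from independent, and their scores could in principle be much
smaller. We exclude this by writing the independent average, up to a
small error, as a signed combination of averages over dependent pairs.

\section{Conclusions}

We determined the best margin for separating short from long common
subsequences, up to a constant in the exponent, when $n/\ell$ exceeds a
fixed power of $g\log n$. We did the same for the dimension when
$g\ge\log^2n$ and $n/\ell$ is a large fixed power of $g$. Subsequence
features are optimal in both cases. Since rankings are strings without
repeated symbols, the lower bounds also apply to strings of length $n$
over an alphabet of size $n$.

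The results are asymptotic, and we have not optimized the constants.
They do not cover $\ell$ proportional to $n$. Our dimension bounds also
leave a gap when $n/\ell$ is superpolynomial in $g$. It would be
interesting to know whether the dimension, like the inverse margin, is
at least $(n/\ell)^{\Omega(g)}$ there.

\appendix

\section*{Outline}

Appendix~\ref{app:main} proves the results of the main text. The
construction shared by the two theorems occupies
Sections~\ref{app:poly} and~\ref{app:transfer}.
Appendix~\ref{app:background} states the classical facts that we use.
Appendix~\ref{app:misc} proves two deferred lemmas.

\section{Proofs of main results}
\label{app:main}

\subsection{Proof of Proposition~\ref{prop:upper}}

For each ordered $(g+1)$-tuple of distinct items, take the feature that
indicates whether $\sigma$ ranks these items in this order. Dividing by
$\binom{n}{g+1}^{1/2}$ gives a unit vector $\Phi(\sigma)$. The
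associated kernel is zero on dissimilar pairs. On similar pairs it is at
least
\[
\binom{\ell}{g+1}\Big/\binom{n}{g+1}
\ge\Big(\frac{\ell}{en}\Big)^{g+1}=:\theta.
\]
Hence $u=(\Phi,1)/\sqrt2$ and $v=(\Phi,-\theta/2)/\sqrt2$ have margin at
least $\theta/4$.

For the dimension, divide the items into
$q=\lfloor(\ell-1)/g\rfloor\ge\ell/(2g)$ groups of size at most
$\lceil n/q\rceil$, and keep only the tuples that lie within one group.
There are at most $n(n/q)^g\le n(2gn/\ell)^g$ of them. Since $qg<\ell$,
any $\ell$ items include $g+1$ from one group. The restricted kernel is
thus positive on similar pairs and zero on dissimilar ones. One more
coordinate supplies a small negative offset. \qed

\subsection{Polynomials and planted increasing sets}
\label{app:poly}

Rows and columns of matrices are indexed from zero, and a \emph{cell} is
a pair $(x,y)$ of indices. A set of cells is \emph{increasing} if it can
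be listed with $x$ and $y$ both strictly increasing. It is
\emph{decreasing} if it can be listed with $x$ strictly increasing and
$y$ strictly decreasing. An \emph{antidiagonal} $\{(x,y):x+y=c\}$ is
decreasing. The \emph{width} of a matrix is the least number of
decreasing sets that cover its support.

Let $D\ge9$ be an integer, to be chosen in each proof, and put
\begin{equation}
\label{eq:params}
L=\lceil\log\ell\rceil,\qquad R=2^L,\qquad N=2(L+1)R,\qquad r=D^2.
\end{equation}
For $1\le t\le D$, let $\Wcal_t$ be the set of $N\times N$ matrices
$W_1+\dots+W_t$, where each $W_i$ is supported on one antidiagonal and
has entries in $[0,1/D]$. These sets are compact, contain zero and
increase with $t$. We write $\one_A$ for the indicator matrix of a set
$A$ of cells.

\begin{lemma}
\label{lem:random}
There is a random increasing set $A\subset\{0,\dots,N-1\}^2$ of $R$
cells with the following property. Let $Q$ be a real polynomial of
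degree at most $D$ in the entries of an $N\times N$ matrix, and let
$Q_t$ be its homogeneous part of degree $t$. Then, for $1\le t\le D$,
\[
|\EE\,Q_t(\one_A)|\le\big(8D^3(L+1)\big)^t\max_{W\in\Wcal_t}|Q(W)|.
\]
\end{lemma}

The proof is in Section~\ref{app:random}. The point of the lemma is that
the factor on the right depends on the size of $A$ only through its
logarithm.

To obtain a statement about signs, we use many blocks. For
$1\le s\le D$, let $\Bcal_s$ be the set of $rN\times rN$ matrices with
$r$ blocks from $\Wcal_s$ along the block antidiagonal and zeros
elsewhere. Taking one antidiagonal from each block gives a decreasing
set, so every member of $\Bcal_s$ has width at most $s$.

Given $s$ and $0<\rho\le1$, call a matrix \emph{planted} if it arises
from a member of $\Bcal_s$ by replacing one of the $r$ blocks with
$\rho\one_A$, where $A$ is an increasing set of $R$ cells. Members of
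$\Bcal_D$ and planted matrices are \emph{substochastic}: their entries
are nonnegative, and their row and column sums are at most one. Put
\[
\beta=8D^3(L+1)\rho.
\]
The next proof uses a block-by-block doubling argument in the manner of
Beigel~\cite{Beigel}.

\begin{lemma}
\label{lem:sign}
Let $\beta\le1/4$ and $\alpha>0$. Let $P$ be a real polynomial of degree
at most $D$ with $P\le-\alpha$ on $\Bcal_s$. Suppose that either
\begin{enumerate}
\item[(i)] $s=D$, or
\item[(ii)] $|P|\le2$ on $\Bcal_D$ and $\alpha>8\beta^{s+1}$.
\end{enumerate}
Then $P(B)<0$ for some planted matrix $B$.
\end{lemma}

\begin{proof}
Let $m_k\ge\alpha$ be the maximum of $|P|$ over members of $\Bcal_s$
with at most $k$ nonzero blocks. Fix $B\in\Bcal_s$. For
$S\subset\{1,\dots,r\}$, let $B_S$ retain only the blocks in $S$. The
function $S\mapsto P(B_S)$ is a multilinear polynomial of degree at most
$D$ in the $r$ membership indicators. The coefficient of the monomial
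indexed by $S$ is $\sum_{S'\subset S}(-1)^{|S\setminus S'|}P(B_{S'})$,
which for $|S|\le D$ has absolute value at most $2^{|S|}m_D$. Therefore
\[
m_r\le m_D\sum_{j=0}^D\binom rj2^j\le(2r+1)^Dm_D<2^{r-D}m_D,
\]
where the last step uses $2D^2+1<2^{D-1}$ for $D\ge9$. It follows that
$m_{k+1}\le2m_k$ for some $D\le k<r$.

Choose $B_0\in\Bcal_s$ with at most $k$ nonzero blocks and
$P(B_0)=-m_k$. Fix one of its zero blocks, and let $Q(W)$ be the value
of $P$ when that block is replaced by $W$. Then $Q(0)=-m_k$, and
$|Q|\le m_{k+1}\le2m_k$ on $\Wcal_s$. In case (ii) we also have
$|Q|\le2$ on $\Wcal_D$. Lemma~\ref{lem:random} gives
\[
\EE\,Q(\rho\one_A)
\le-m_k+2m_k\sum_{t=1}^s\beta^t+2\sum_{t=s+1}^D\beta^t
\le-\frac{\alpha}{3}+2\sum_{t=s+1}^D\beta^t.
\]
The last term is zero in case (i), and at most
$\frac83\beta^{s+1}<\alpha/3$ in case (ii). The expectation is thus
negative, and so is $Q(\rho\one_A)$ for some realization of $A$.
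\end{proof}

\subsection{From matrices to pairs of rankings}
\label{app:transfer}

Let $H$ be the least power of two with $H\ge2rN$. Since $R<2\ell$,
\begin{equation}
\label{eq:H}
\ell\le R\le H\le16D^2(L+1)\ell.
\end{equation}
Put $\Omega=\{0,\dots,H-1\}$, and let $J$ be the $H\times H$ matrix with
all entries $1/H$. Matrix norms are operator norms on Euclidean space.

We use the standard completion of a substochastic matrix, with the added
indices in reverse order. Pad $B$ with zeros to size $H/2\times H/2$,
and write $x'=H-1-x$. For $0\le x,y<H/2$, set
\begin{gather*}
\widetilde B(x,y)=\widetilde B(y',x')=B(x,y),\\
\widetilde B(x,x')=1-\sum_zB(x,z),\qquad
\widetilde B(y',y)=1-\sum_zB(z,y).
\end{gather*}
All other entries of $\widetilde B$ are zero. Then $\widetilde B$ is
doubly stochastic and is an affine function of $B$. The reflection
$(x,y)\mapsto(y',x')$ preserves decreasing sets. Hence, for
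$B\in\Bcal_s$, the support of $\widetilde B$ is covered by $2s$
decreasing sets together with the main antidiagonal $x+y=H-1$.

Given a doubly stochastic $H\times H$ matrix $M$, draw $n$ independent
cells $(X_i,Y_i)$ with probabilities $M(x,y)/H$. Each of $X$ and $Y$ is
uniform on $\Omega^n$. Let $\sigma_X$ rank the items by increasing
$X_i$, breaking ties by increasing label. Let $\pi_Y$ rank them by
increasing $Y_i$, breaking ties by \emph{decreasing} label.

\begin{lemma}
\label{lem:lcs}
Almost surely, $\lcs(\sigma_X,\pi_Y)$ is at most the width of $M$. If
the entries of $M$ are at least $w$ on an increasing set of $R$ cells,
then $(\sigma_X,\pi_Y)$ is similar except with probability at most
$Re^{-nw/H}$.
\end{lemma}

\begin{proof}
Two items whose cells lie in one decreasing set are ordered oppositely
by the two rankings. The tie-breaking rule makes this true even when the
cells coincide. A common subsequence thus uses at most one item from
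each decreasing set. For the second claim, each of the $R$ cells is
missed with probability at most $e^{-nw/H}$. If none is missed, one item
from each gives a common subsequence of length $R\ge\ell$.
\end{proof}

The next lemma is an application of the Efron--Stein
decomposition~\cite{ES}. Passing from matrices to low-degree polynomials
by a spectral bound is a familiar step, for example from the pattern
matrix method~\cite{Sherstov}.

\begin{lemma}
\label{lem:truncate}
Let $u,v$ map $\Omega^n$ to the unit ball of a real Hilbert space, and
put $F(M)=\EE\ip{u(X)}{v(Y)}$. For each $k\ge1$ there is a polynomial
$F^{<k}$ of degree less than $k$ such that, for every doubly stochastic
$M$,
\[
|F(M)-F^{<k}(M)|\le\|M-J\|^k.
\]
\end{lemma}

\begin{proof}
In the vector-valued $L^2$ space of the uniform measure on $\Omega^n$,
we have $F(M)=\ip{u}{M^{\otimes n}v}$. Put $Z=M-J$. Then
$Z=(I-J)Z(I-J)$ and $\|Z\|\le1$. For $S\subset\{1,\dots,n\}$, let $Z_S$
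be the tensor product with factor $Z$ in the positions in $S$ and $J$
elsewhere. Define $\Pi_S$ in the same way, with $I-J$ in place of $Z$.
The $\Pi_S$ are mutually orthogonal projections that sum to the
identity, and $Z_S=\Pi_SZ_S\Pi_S$. Thus
\[
F(M)=\sum_S\ip{\Pi_Su}{Z_S\Pi_Sv}.
\]
Let $F^{<k}$ be the sum over $|S|<k$. The remainder has absolute value
at most $\|Z\|^k\sum_S\|\Pi_Su\|\,\|\Pi_Sv\|$, which is at most
$\|Z\|^k$ by the Cauchy--Schwarz inequality.
\end{proof}

To make $\|M-J\|$ small, we mix $\widetilde B$ with one of two fixed
matrices. They are constructed in Section~\ref{app:base}.

\begin{lemma}
\label{lem:base}
Suppose that $H\le n$.
\begin{enumerate}
\item[(a)] There is a doubly stochastic matrix $M_*$, supported on the
main antidiagonal and four further decreasing sets, with
$\|M_*-J\|\le1-1/(18\log^3n)$.
\item[(b)] There is a doubly stochastic matrix $M_*$ of width at most
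$2D$ with $\|M_*-J\|\le\sqrt{8(\log n)/D}$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:margin}}

Put $T=n/\ell$ and $\gamma=T^{-g/20}$. Suppose that some separator $u,v$
with values in the unit ball has margin at least $\gamma$. Choose
\[
D=\lceil36g\log^4n\rceil,\qquad
s=\lfloor(g-5)/2\rfloor,\qquad
\rho=4DH/n.
\]
Since $g\ge7$, we have $1\le s\le D$ and $s+1\ge g/5$. By~\eqref{eq:H},
$\beta\le512D^6(L+1)^2/T$. The numerator is at most a fixed power of
$g\log n$. For a large enough constant $C$ we therefore have
\[
\rho\le\beta\le T^{-1/2}\le1/4,\qquad H\le n,\qquad\gamma<1/16.
\]
Also $n^{-g}\le\gamma/8$, because $T\le n$ and $n\ge8$.

Take $M_*$ from Lemma~\ref{lem:base}(a). For substochastic $B$, put
$M(B)=(M_*+\widetilde B)/2$, so that $\|M(B)-J\|\le1-1/(36\log^3n)$.
Apply Lemma~\ref{lem:truncate} to the maps $x\mapsto u(\sigma_x)$ and
$y\mapsto v(\pi_y)$, and define $P(B)=F^{<D}(M(B))$. This is a
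polynomial of degree less than $D$ in $B$. For every substochastic $B$,
\[
|P(B)-F(M(B))|\le\exp\Big(-\frac{D}{36\log^3n}\Big)
\le n^{-g}\le\gamma/8.
\]
In particular, $|P|\le2$ on $\Bcal_D$.

If $B\in\Bcal_s$, then $M(B)$ has width at most $2s+5\le g$. By
Lemma~\ref{lem:lcs} the sampled pair is dissimilar, so
$F(M(B))\le-\gamma$ and $P(B)\le-\gamma/2$.

If $B$ is planted, then $M(B)$ is at least $\rho/2$ on an increasing set
of $R$ cells. The sampled pair is similar except with probability at
most $Re^{-2D}\le n^{-g}\le\gamma/8$. Scores lie in $[-1,1]$, so
$F(M(B))\ge3\gamma/4$ and $P(B)>0$.

Finally, $8\beta^{s+1}\le8T^{-g/10}=8\gamma^2<\gamma/2$. Case (ii) of
Lemma~\ref{lem:sign}, with $\alpha=\gamma/2$, yields a planted $B$ with
$P(B)<0$. This is a contradiction. \qed

\subsection{Proof of Corollary~\ref{cor:kernel}}

For each $\pi$, consider the convex hull of the vectors $\Phi(\sigma)$
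with $\sigma$ similar to $\pi$, and the corresponding hull for $\sigma$
dissimilar to $\pi$. Both are nonempty, as is seen from $\pi$ and its
reversal. Let $\Delta$ be the minimum over $\pi$ of the distance between
the two hulls.

If $\Delta>0$, then for each $\pi$ there are a unit vector $w_\pi$ and a
number $b_\pi\in[-1,1]$ such that $\ip{\Phi(\sigma)}{w_\pi}-b_\pi$ is at
least $\Delta/2$ on similar $\sigma$ and at most $-\Delta/2$ on
dissimilar $\sigma$. The maps $u(\sigma)=(\Phi(\sigma),1)/\sqrt2$ and
$v(\pi)=(w_\pi,-b_\pi)/\sqrt2$ have margin at least $\Delta/4$. Thus
$\Delta\le4\mar(n,g,\ell)$ in all cases. Points of the two hulls are
mean embeddings of distributions, which proves (a).

The hinge loss at label $z\in\{\pm1\}$ is at least $1-z(f(\sigma)+b)$.
Under the balanced mixture this has expectation
$1-\frac12(\EE_{\mu_+}f-\EE_{\mu_-}f)$, so (b) follows from (a). \qed

\subsection{Proof of Theorem~\ref{thm:dimension}}

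We now choose
\[
K=\lfloor g/13\rfloor,\quad s=D=2K,\quad
\lambda=\Big(\frac{8\log n}{D}\Big)^{1/4},\quad
\eta=(2\lambda)^D,\quad\rho=\frac{2D^5H}{n}.
\]
For a large enough constant $C$ we have $\lambda\le10^{-9}$ and
$D\ge\max\{9,\,L+1,\,\log n\}$. By~\eqref{eq:H} and the assumption
$\ell\le n/g^{12}$,
\[
\rho\le\beta\le256D^{12}\ell/n\le256(2/13)^{12}<1/4,
\qquad H\le n.
\]
Take $M_*$ from Lemma~\ref{lem:base}(b), so that
$\|M_*-J\|\le\lambda^2$.

For $c\in\ZZ_H$, let $\Gamma_c$ be the permutation matrix supported on
$x+y\equiv c\pmod H$. It has width at most two, and its average over $c$
is $J$. Given a substochastic $B$, define the random matrix
\begin{equation}
\label{eq:randomM}
M(B)=(1-p)M_*+\frac pj
\big(\widetilde B+\Gamma_{c_1}+\dots+\Gamma_{c_{j-1}}\big).
\end{equation}
Here $p$ is uniform on $\{\lambda/K,2\lambda/K,\dots,\lambda\}$, the
integer $j$ is uniform on $\{1,\dots,D\}$, the $c_i$ are uniform on
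$\ZZ_H$, and all these choices are independent. Every realization is
doubly stochastic and satisfies
\begin{equation}
\label{eq:gap}
\|M(B)-J\|\le\lambda^2+\lambda\le2\lambda.
\end{equation}

The following lemma shows that a nonnegative score which is large on
independent inputs cannot be too small under~\eqref{eq:randomM}.

\begin{lemma}
\label{lem:propagate}
Let $F$ be as in Lemma~\ref{lem:truncate}, and suppose that
$\ip{u(x)}{v(y)}\ge0$ for all $x,y$. For every substochastic $B$,
\[
\EE\,F(M(B))\ge(\lambda/540)^KF(J)-2\eta.
\]
\end{lemma}

\begin{proof}
Write $\overline F=\EE\,F(M(B))$ and $M_p=(1-p)M_*+pJ$. We first
extrapolate to $1/j=0$, and then to $p=1$.

Fix one of the $K$ values of $p$. Put $Z_0=\widetilde B-J$ and
$Z_i=\Gamma_{c_i}-J$ for $i\ge1$, so that
\[
M(B)=M_p+\frac pj(Z_0+\dots+Z_{j-1}).
\]
Expand $F^{<D}(M_p+U)=F^{<D}(M_p)+\sum_{t=1}^{D-1}G_t(U,\dots,U)$, where
$G_t$ is $t$-linear. Given $p$ and $j$, the term of order $t$ has
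expectation
\[
(p/j)^t\sum_{0\le i_1,\dots,i_t<j}\EE\,G_t(Z_{i_1},\dots,Z_{i_t}).
\]
The matrices $Z_1,Z_2,\dots$ are independent, identically distributed
and centered. A summand therefore vanishes if some nonzero index occurs
exactly once. Moreover, a summand depends only on which indices are zero
and which are equal. A surviving pattern has $k\le t/2$ distinct nonzero
indices, and it occurs $(j-1)(j-2)\cdots(j-k)$ times. This count is
valid for all $j\ge1$. Hence the displayed expression is a polynomial in
$1/j$ of degree at most $t$ with no constant term.

We conclude that $\EE[F^{<D}(M(B))\mid p,j]$ is a polynomial in $1/j$ of
degree less than $D$, whose value at zero is $F^{<D}(M_p)$. Since
$F\ge0$, we have $0\le\EE[F(M(B))\mid p,j]\le KD\,\overline F$. By
Lemma~\ref{lem:truncate} and~\eqref{eq:gap}, the polynomial has absolute
value at most $KD\,\overline F+\eta$ at each of $1,1/2,\dots,1/D$. The
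interpolation bound~\eqref{eq:interp1}, followed by
Lemma~\ref{lem:truncate} at $M_p$, gives
\begin{equation}
\label{eq:step1}
0\le F(M_p)\le(2e)^D(KD\,\overline F+\eta)+\eta
\le90^K(\overline F+\eta).
\end{equation}
Here we used $(2e)^2<30$ and $KD=2K^2\le3^K$.

Next, $\|M_p-J\|\le\lambda^2$ for all $p\in[0,1]$. The polynomial
$\varphi(p)=F^{<K}(M_p)$ has degree less than $K$, differs from $F(M_p)$
by at most $\lambda^{2K}\le\eta$, and satisfies $\varphi(1)=F(J)$.
By~\eqref{eq:step1}, $|\varphi|\le90^K(\overline F+2\eta)$ at the points
$i\lambda/K$, $1\le i\le K$. The interpolation bound~\eqref{eq:interp2}
now gives $F(J)\le(540/\lambda)^K(\overline F+2\eta)$, as required.
\end{proof}

Suppose that a separator exists in dimension $d\le\lambda^{-K/2}$.
Composing it with $x\mapsto\sigma_x$ and $y\mapsto\pi_y$ gives vectors
$u_x,v_y\in\RR^d$ indexed by $\Omega^n$. They are nonzero, because every
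ranking is similar to itself. The sign constraints are strict and finite
in number, so we may perturb the $u_x$ to make them distinct, with any
$d$ of them linearly independent. Their number is
$H^n\ge2^{g^2}\ge g^g\ge d$, where we used $\lambda\ge D^{-1/4}$.

Let $\Lambda$ be the matrix given by Forster's theorem
(Appendix~\ref{app:background}). Replace $u_x$ by $\Lambda u_x$ and
$v_y$ by $\Lambda^{-\top}v_y$, and scale all vectors to unit length.
This preserves signs. The score $\kappa(x,y)=\ip{u_x}{v_y}$ now lies in
$[-1,1]$, and the average of $u_xu_x^\top$ is $I/d$.

Let $F_1(M)=\EE\,\kappa(X,Y)$ and $F_2(M)=\EE\,\kappa(X,Y)^2$. Both have
the form required in Lemma~\ref{lem:truncate}, since
$\kappa(x,y)^2=\ip{u_x\otimes u_x}{v_y\otimes v_y}$. Under $J$ the
inputs $X$ and $Y$ are independent, so $F_2(J)=1/d\ge\lambda^{K/2}$.
Lemma~\ref{lem:propagate} gives, for every substochastic $B$,
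\begin{equation}
\label{eq:second}
\EE\,F_2(M(B))\ge(\lambda^{3/2}/540)^K-2\eta\ge4\eta.
\end{equation}
The last step holds because $\eta=(4\lambda^2)^K$ and
$\lambda^{-1/2}/2160\ge6$.

Define $P(B)=\EE\,F_1^{<D}(M(B))$. The randomness in~\eqref{eq:randomM}
does not depend on $B$, so $P$ is a polynomial of degree less than $D$.
By~\eqref{eq:gap}, it differs from $\EE\,F_1(M(B))$ by at most $\eta$.

If $B\in\Bcal_D$, every realization of $M(B)$ has width at most
$2D+(2D+1)+2(D-1)\le g$. The sampled pair is then dissimilar, so
$\kappa\le-\kappa^2$ almost surely. By~\eqref{eq:second},
$P(B)\le-3\eta$.

If $B$ is planted, every realization of $M(B)$ is at least
$\lambda\rho/(KD)\ge\rho/D^3$ on an increasing set of $R$ cells. By
Lemma~\ref{lem:lcs}, the sampled pair fails to be similar with
probability at most
\[
Re^{-2D^2}\le e^{-D^2}\le D^{-D/4}\le\eta.
\]
We have $\kappa\ge\kappa^2$ on similar pairs, and $\kappa\ge\kappa^2-2$
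always. Thus $\EE\,F_1(M(B))\ge4\eta-2\eta$, and $P(B)\ge\eta>0$.

These two conclusions contradict case (i) of Lemma~\ref{lem:sign}.
Therefore
\[
\dim(n,g,\ell)>\lambda^{-K/2}=\Big(\frac{D}{8\log n}\Big)^{K/8}
\ge\Big(\frac{g}{56\log n}\Big)^{g/112}
\ge\Big(\frac{g}{\log n}\Big)^{g/250}.
\]
The last two steps use $K\ge g/14$ and $g/\log n\ge56^2$, which hold for
large $C$. \qed

\subsection{Proof of Corollary~\ref{cor:tight}}

In (a) we have $g/\log n\ge\sqrt g$, so Theorem~\ref{thm:dimension}
gives the lower bound $g^{g/500}$. Proposition~\ref{prop:upper} gives
the upper bound $1+n(4g^{a+1})^g$, which is $g^{O(g)}$ because
$n\le2^g$.

In (b) the upper bounds follow from Proposition~\ref{prop:upper}. For
the lower bounds, replace $g$ by $g'=\lceil n^{c\epsilon}\rceil$. If $c$
is a small enough absolute constant and $n$ is large, then $g'\le g$ and
both theorems apply to $(n,g',\ell)$. Each gives a lower bound of at
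least $e^{g'}$. \qed

\section{Background on polynomials and isotropic position}
\label{app:background}

\paragraph{Markov's inequality.} If $f$ is a real polynomial of degree
at most $D$ in one variable, then
$\max_{[0,1]}|f'|\le2D^2\max_{[0,1]}|f|$.

\paragraph{Two interpolation bounds.} Let $f$ have degree less than $m$,
and let $0<\lambda\le1$. Then
\begin{align}
\label{eq:interp1}
|f(0)|&\le(2e)^m\max_{1\le j\le m}|f(1/j)|,\\
\label{eq:interp2}
|f(1)|&\le(2e/\lambda)^m\max_{1\le j\le m}|f(j\lambda/m)|.
\end{align}
Both follow from Lagrange's formula. In the first case, the $j$th weight
has absolute value $j^{m-1}/((j-1)!\,(m-j)!)$. In the second, it has
absolute value at most $(m/\lambda)^{m-1}/((j-1)!\,(m-j)!)$. It remains
to note that $\sum_j1/((j-1)!\,(m-j)!)=2^{m-1}/(m-1)!$ and
$m^{m-1}/(m-1)!\le e^m$.

\paragraph{Forster's theorem~\cite{Forster}.} Let $U\subset\RR^d$ be a
finite set of at least $d$ vectors, any $d$ of which are linearly
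independent. There is an invertible matrix $\Lambda$ such that
\[
\frac1{|U|}\sum_{u\in U}
\frac{(\Lambda u)(\Lambda u)^\top}{\|\Lambda u\|^2}=\frac1dI.
\]

\section{Remaining proofs}
\label{app:misc}

\subsection{Proof of Lemma~\ref{lem:random}}
\label{app:random}

We displace the points of an increasing set along their antidiagonals,
with independent displacements at every dyadic scale. Random
perturbations at many scales were used for the Ulam distance by Andoni
and Krauthgamer~\cite{AK}. The Fourier estimate below follows the
pattern of Berman's moment bounds for local times~\cite{Berman}.

\paragraph{The random set.} For $0\le k\le L$ and $0\le b<2^{L-k}$, let
$S_{k,b}$ be the sum of two independent uniform elements of
$\{0,\dots,2^k-1\}$. Take all the $S_{k,b}$ independent. For
$0\le a<R$, write $a^{(k)}=\lfloor a/2^k\rfloor$ and set
\[
x(a)=\sum_{k=0}^L\big(2^{k+1}a^{(k)}+S_{k,a^{(k)}}\big),\qquad
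y(a)=\sum_{k=0}^L\big(2^{k+1}a^{(k)}+2^{k+1}-1-S_{k,a^{(k)}}\big).
\]
In either sum, the $k$th term depends on $a$ only through $a^{(k)}$ and
lies in the interval $[2^{k+1}a^{(k)},\,2^{k+1}(a^{(k)}+1))$. It is
therefore nondecreasing in $a$, strictly increasing when $k=0$, and less
than $2R$. Hence $A=\{(x(a),y(a)):0\le a<R\}$ is an increasing set of
$R$ cells in $\{0,\dots,N-1\}^2$. The sum $c(a)=x(a)+y(a)$ is not
random.

\paragraph{Expansion along antidiagonals.} Let
$\omega=\exp(2\pi\mathrm{i}/N)$. For $\xi\in\ZZ_N$, let $V_{c,\xi}$ be
the matrix with entry $\omega^{\xi x}$ at each cell $(x,y)$ with
$x+y=c$, and zeros elsewhere. Fourier inversion gives
\begin{equation}
\label{eq:inversion}
\one_A=\frac1N\sum_{a=0}^{R-1}\sum_{\xi\in\ZZ_N}
\omega^{-\xi x(a)}V_{c(a),\xi}.
\end{equation}
Let $m=\max_{\Wcal_t}|Q|$. Let $q$ be the symmetric $t$-linear form with
$q(W,\dots,W)=Q_t(W)$, extended multilinearly to complex matrices.

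Suppose that each of $W_1,\dots,W_t$ is supported on one antidiagonal
and has entries in $[0,1/D]$. The polynomial $Q(z_1W_1+\dots+z_tW_t)$ is
bounded by $m$ on $[0,1]^t$, and its derivative
$\partial_{z_1}\cdots\partial_{z_t}$ at zero equals
$t!\,q(W_1,\dots,W_t)$. Applying Markov's inequality in each variable in
turn gives
\[
|q(W_1,\dots,W_t)|\le(2D^2)^tm/t!.
\]
By separating the positive and negative parts of its real and imaginary
parts, we can write each $V_{c,\xi}$ as a combination of four such
matrices with coefficients of modulus $D$. It follows that
$|q(V_{c_1,\xi_1},\dots,V_{c_t,\xi_t})|\le(8D^3)^tm/t!$.

Substitute~\eqref{eq:inversion} into $q$ and take expectations. Since
the matrices $V_{c(a),\xi}$ are not random, we obtain
\[
|\EE\,Q_t(\one_A)|\le\frac{(8D^3)^tm}{t!}
\sum_{a_1,\dots,a_t}\Psi(a_1,\dots,a_t),
\]
where
\[
\Psi(a_1,\dots,a_t)=\frac1{N^t}\sum_{\xi\in\ZZ_N^t}
\Big|\EE\,\omega^{\sum_i\xi_ix(a_i)}\Big|.
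\]
The function $\Psi$ is symmetric and nonnegative, so it suffices to
prove
\begin{equation}
\label{eq:psi}
\sum_{a_1\le\dots\le a_t}\Psi(a_1,\dots,a_t)\le(L+1)^{t-1}.
\end{equation}

\paragraph{The Fourier estimate.} For $\zeta\in\ZZ_N$, put
\[
\phi_k(\zeta)=\big|\EE\,\omega^{\zeta S_{k,0}}\big|
=\Big|2^{-k}\sum_{j=0}^{2^k-1}\omega^{\zeta j}\Big|^2\le1.
\]
Since $2^k\le N$, Parseval's identity gives
$N^{-1}\sum_\zeta\phi_k(\zeta)=2^{-k}$. By independence,
\begin{equation}
\label{eq:product}
\Big|\EE\,\omega^{\sum_i\xi_ix(a_i)}\Big|
=\prod_{k,b}\phi_k\Big(\sum_{i:\,a_i^{(k)}=b}\xi_i\Big).
\end{equation}

Fix $a_1\le\dots\le a_t$. Call an index $i$ \emph{new} if $i=1$ or
$a_i>a_{i-1}$. Put $k_1=L$. For a new index $i>1$, let $k_i$ be the
largest $k$ with $a_i^{(k)}\ne a_{i-1}^{(k)}$, so that $0\le k_i<L$. For
each new $i$, the dyadic interval of length $2^{k_i}$ that contains
$a_i$ contains none of $a_1,\dots,a_{i-1}$. These intervals thus index
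distinct factors of~\eqref{eq:product}. The factor belonging to $i$ is
$\phi_{k_i}(\zeta_i)$, where $\zeta_i$ equals $\xi_i$ plus a sum of some
$\xi_j$ with $j>i$.

Put $\zeta_i=\xi_i$ for the indices that are not new. The map
$\xi\mapsto\zeta$ is triangular with unit diagonal, and hence is a
bijection of $\ZZ_N^t$. Bounding all other factors
of~\eqref{eq:product} by one, we find
\[
\Psi(a_1,\dots,a_t)\le\prod_{i\text{ new}}2^{-k_i}.
\]

Now sum over $a_t,a_{t-1},\dots,a_1$, in this order. Given $a_{i-1}$,
the choice $a_i=a_{i-1}$ contributes one. For each $0\le k<L$, at most
$2^k$ choices of $a_i$ have $k_i=k$, and each contributes $2^{-k}$. The
sum over $a_i$ is thus at most $L+1$ for $i>1$. The sum over $a_1$ is
$R\,2^{-L}=1$. This proves~\eqref{eq:psi}. \qed

\subsection{Proof of Lemma~\ref{lem:base}}
\label{app:base}

Both constructions are standard. The first comes from the
shuffle-exchange graph, and the second from random Cayley
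graphs~\cite{AR}.

\paragraph{Part (a).} Write $H=2^h$, so that $h\le\log n$. Let $U$ be
the permutation matrix that cyclically rotates the $h$ binary digits of
an index one place to the left. Let $V$ be the one that flips the
leading digit. Each of these two maps is increasing on each half of
$\Omega$. Let $M_*$ be $(I+U+V)/3$ with its rows in reverse order. Its
support has the required form.

Let $f\in\RR^H$ have mean zero, and put
$\delta=\max\{\|f-Uf\|,\|f-Vf\|\}$. The $h$ single-digit flips are
$V_k=U^{-k}VU^k$ for $0\le k<h$. The triangle inequality gives
$\|f-V_kf\|\le(2k+1)\delta\le2h\delta$. By the Poincar\'e inequality on
the Boolean cube,
\[
\|f\|^2\le\frac14\sum_{k=0}^{h-1}\|f-V_kf\|^2\le h^3\delta^2.
\]
Consequently,
\[
\|M_*f\|^2=\|f\|^2-\frac19\big(\|f-Uf\|^2+\|f-Vf\|^2+\|Uf-Vf\|^2\big)
\le\Big(1-\frac1{9h^3}\Big)\|f\|^2.
\]
Since $M_*-J=M_*(I-J)$, taking square roots proves the claim.

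\paragraph{Part (b).} Draw $c_1,\dots,c_D$ independently and uniformly
from $\ZZ_H$. Let $M_*$ be the average of the $D$ permutation matrices
supported on $x+y\equiv c_j\pmod H$. It has width at most $2D$. It is a
circulant matrix with its rows permuted, so
\[
\|M_*-J\|=\max_{\xi\in\ZZ_H\setminus\{0\}}
\Big|\frac1D\sum_{j=1}^D\exp(2\pi\mathrm{i}\xi c_j/H)\Big|.
\]
Apply Hoeffding's inequality to the real and imaginary parts. Each of
these averages exceeds $\sqrt{8(\log n)/D}$ in modulus with probability
at most $4e^{-2\log n}\le4/n^2$. There are fewer than $n$ of them, and
$n\ge H>4$. Some choice of $c_1,\dots,c_D$ therefore satisfies the
bound. \qed

\end{document}
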